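\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathsf A_2}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}
\title{Convex means of lattice sums and optimal lattices for grid cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
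\maketitle

\begin{abstract}
We consider the sum of the translates of a radial profile over a planar lattice of unit density. For every bounded completely monotone profile of the squared distance with summable power decay, and every convex function $\Phi$, we prove that the average of $\Phi$ of this sum over a cell is minimized among lattices by the triangular one, uniquely if $\Phi$ is strictly convex. Thus, at every time, the heat kernel of the triangular torus is majorized by that of any flat torus of the same area. The inequalities of Montgomery for the maximum of a translated theta function, and of B\'etermin, Faulhuber and Steinerberger for its minimum, are the two extreme cases. We then study the Fisher Information of a module of grid cells with Gaussian tuning curves of parameter $\alpha$ and uniformly distributed phases. Among lattices of unit density, it is uniquely maximized by the triangular lattice for every $\alpha\geq10$ and, in dimension three, by the face-centred-cubic lattice for all sufficiently large $\alpha$. A sum rule shows that the triangular lattice cannot beat any competitor for all $\alpha$.
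\end{abstract}

\tableofcontents

\section{Introduction and setting}
\subsection{Presentation of the problem}

Grid cells are neurons whose firing locations form a triangular lattice \cite{Hafting}. Following Mathis, Stemmler and Herz \cite{Mathis}, B\'etermin \cite{Bet} proposed to explain this pattern through a variational problem for theta functions. Let $\cL_d(1)$ be the set of lattices of $\R^d$ with co-volume one, considered up to isometry, and let $\T_L=\R^d/L$. A profile $f$ and a lattice $L$ define a tuning curve
$$
E_f[L+z]:=\sum_{p\in L}f(|p+z|^2),\qquad\text{in particular}\qquad \theta_{L+z}(\alpha):=\sum_{p\in L}e^{-\pi\alpha|p+z|^2}.
$$
For independent Poisson neurons with Gaussian tuning curves and phases distributed uniformly on $\T_L$, the Fisher Information matrix per neuron and its trace are
$$
J^\alpha(L):=\int_{\T_L}\frac{\nabla_z\theta_{L+z}(\alpha)\otimes\nabla_z\theta_{L+z}(\alpha)}{\theta_{L+z}(\alpha)}\,dz,\qquad \cF^\alpha(L):=\Tr J^\alpha(L).
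$$

\noindent\textbf{Maximization Problem:} For which $\alpha$ do the triangular lattice $\A$ and the face-centred-cubic (FCC) lattice $\mathsf D_3$ maximize $\cF^\alpha$?

\begin{remark}[Choice of the phases]
Uniform phases are used in \cite{Mathis}. In \cite{Bet} the integral is instead taken against a measure that does not depend on $L$, and global maximality of $\A$ and $\mathsf D_3$ is conjectured for the uniform measure on a small ball. That functional is unbounded. Indeed, for $L=\varepsilon\Z\times\varepsilon^{-1}\Z$, the function $\varepsilon|\partial_{z_2}\theta|^2/\theta$ tends locally uniformly to $\alpha^{-1/2}(2\pi\alpha z_2)^2e^{-\pi\alpha z_2^2}$ as $\varepsilon\to0$, and $L\times\Z$ behaves similarly. This is why we integrate over exactly one cell.
\end{remark}

The functional $\cF^\alpha$ is nonlinear in the theta function and is not a pair energy. It is, however, the derivative in $\alpha$ of an entropy (see \eqref{eq:debruijn}). This leads to the \emph{convex means}
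$$
\cE_{f,\Phi}(L):=\int_{\T_L}\Phi\big(E_f[L+z]\big)\,dz,\qquad \Phi:(0,\infty)\to\R\ \text{convex}.
$$
The average of $E_f[L+z]$ does not depend on $L\in\cL_d(1)$, so these quantities measure how unevenly the tuning curve is spread.

\medskip
\noindent\textbf{Minimization Problem:} Does a single planar lattice minimize all convex means?

\subsection{Known results on optimal lattices}

Montgomery \cite{Mont} proved that $\A$ minimizes $\max_z\theta_{L+z}(\alpha)$ in $\cL_2(1)$ for every $\alpha$. By Parseval's identity this also settles the case $\Phi(s)=s^2$. Baernstein \cite{Baer} located the minimum of $z\mapsto\theta_{\A+z}(\alpha)$, and B\'etermin, Faulhuber and Steinerberger \cite{BFS} proved that $\A$ maximizes $\min_z\theta_{L+z}(\alpha)$ for every $\alpha$. Recent preprints extend Montgomery's theorem to pair energies of arbitrary configurations \cite{OAI} and treat the ratio of the Gaussian Gabor frame bounds \cite{HZ}. These results concern quadratic expressions or extreme values, not the whole distribution of the values. Integrals of a monotone function of the distance to the lattice are optimized in \cite{OMC}. For a fixed torus, the monotonicity and the critical points of the heat kernel are studied in \cite{BM,CLZ}.

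For the Fisher Information, compactly supported tuning curves lead to a packing problem \cite{Mathis}, and the evidence for maximality in \cite{Bet} is numerical. The closest rigorous result is due to Cho and Jang \cite[Thm.~C]{CJ}, who study $(\det J^\alpha)^{1/2}$ for $d=2$. They show that its maximizers, among tori with systole bounded below, converge to the triangular torus as $\alpha\to\infty$, and that $\A$ beats each competitor beyond a threshold depending on that competitor. They also observe numerically that the ranking can change at moderate $\alpha$.

\subsection{Optimality for all convex means}

We call $f:[0,\infty)\to(0,\infty)$ \emph{admissible} if it is continuous, completely monotone, and $f(r)=O(r^{-s})$ at infinity for some $s>1$. By Bernstein's theorem, $f(r)=\int e^{-\pi\alpha r}d\mu_f(\alpha)$ for a finite positive measure $\mu_f$ on $(0,\infty)$.

\begin{thm}[\textbf{Universal convex optimality among lattices}]\label{thm:main}
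For every admissible $f$, every convex $\Phi:(0,\infty)\to\R$ and every $L\in\cL_2(1)$,
$$
\int_{\T_{\A}}\Phi\big(E_f[\A+z]\big)\,dz\ \leq\ \int_{\T_L}\Phi\big(E_f[L+z]\big)\,dz .
$$
If $\Phi$ is strictly convex, equality holds only for $L=\A$.
\end{thm}

Taking $\Phi(s)=s^p$ and letting $p\to\pm\infty$ gives the inequalities of \cite{Mont} and \cite{BFS}, which our proof does not use. Since $\alpha\theta_{L+z}(\alpha)$ is the heat kernel of $\T_L$, we also obtain the following.

\begin{cor}[\textbf{Heat kernel and Green function}]\label{cor:heat}
Among flat two-dimensional tori of area one:
\begin{enumerate}
\item At every time, the heat kernel of $\T_{\A}$ has the largest entropy and the smallest $L^p$ distance to equilibrium, for all $1\leq p\leq\infty$.
\item The Green function $\mathcal G_L$, defined by $-\Delta\mathcal G_L=\delta_0-1$ and $\int\mathcal G_L=0$, satisfies $\int\Phi(\mathcal G_{\A})\leq\int\Phi(\mathcal G_L)\leq+\infty$ for every convex $\Phi:\R\to\R$.
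\end{enumerate}
\end{cor}

For a single Gaussian we can describe the whole landscape. For $\tau=x+iy$ with $y>0$, put $L_\tau=y^{-1/2}(\Z\oplus\Z\tau)$. Then $\cL_2(1)$ is parametrized by
$$
\mathcal D_2=\{\tau:\ 0\leq x\leq 1/2,\ |\tau|\geq1\},
$$
where $\Z^2$ corresponds to $i$ and $\A$ to $e^{i\pi/3}$.

\begin{thm}[\textbf{Critical points in the Gaussian case}]\label{thm:crit}
Let $f(r)=e^{-\pi\alpha r}$ with $\alpha>0$, and let $\Phi$ be strictly convex. Then $\cE(\tau):=\cE_{f,\Phi}(L_\tau)$ is $C^1$, and on $\mathcal D_2$
$$
\partial_x\cE<0\ \text{ if }0<x<1/2,\qquad \partial_y\cE>0\ \text{ if }|\tau|>1 .
$$
Its critical points are exactly $\Z^2$ and $\A$.
\end{thm}

\subsection{Optimality for the Fisher Information}

\begin{thm}[\textbf{Comparison across all scales}]\label{thm:scales}
Let $L\in\cL_2(1)$.
\begin{enumerate}
\item If $L\neq\A$, then for every $\alpha_0>0$,
$$
\int_{\alpha_0}^\infty\big(\cF^\alpha(\A)-\cF^\alpha(L)\big)\frac{d\alpha}{\alpha}>0,\qquad\text{whereas}\qquad\int_0^\infty\big(\cF^\alpha(\A)-\cF^\alpha(L)\big)\frac{d\alpha}{\alpha}=0 .
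$$
\item For any given $\alpha>0$, $J^\alpha(L)$ is a multiple of the identity if and only if $L\in\{\Z^2,\A\}$.
\end{enumerate}
\end{thm}

So $\A$ always wins once the information is accumulated over all tuning widths below a given one, but every competitor beats it for some arbitrarily small values of $\alpha$. A lower bound on $\alpha$ is therefore necessary in the next result.

\begin{thm}[\textbf{Maximality of the triangular and FCC lattices}]\label{thm:fisher}\
\begin{enumerate}
\item For every $\alpha\geq10$, $\A$ is the unique maximizer of $\cF^\alpha$ in $\cL_2(1)$.
\item Let $3\leq d\leq8$ or $d=24$. There is $\alpha_d$ such that, for every $\alpha\geq\alpha_d$, the densest lattice packing is the unique maximizer of $\cF^\alpha$ in $\cL_d(1)$. For $d=3$ this is $\mathsf D_3$.
\end{enumerate}
\end{thm}

The matrix $J^\alpha$ is scalar at these lattices, by symmetry. By the inequalities between means they also, for the same $\alpha$, uniquely maximize $\det J^\alpha$ and uniquely minimize the Cram\'er--Rao bound $\Tr\big((J^\alpha)^{-1}\big)$ on the decoding error.

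\subsection{Conclusion and open problems}

The planar results rest on one fact. Between two adjacent rows of the lattice, the translated theta function is \emph{exactly} the sum of two symmetric unimodal profiles, one attached to each row. Reflections then show that shearing the fundamental triangle towards an isosceles one decreases the convex means, separately on each line parallel to the rows. We follow Montgomery's path in $\mathcal D_2$. The vertical part of this path is handled by shearing along another side of the triangle, in the spirit of P\'olya and Szeg\H{o}'s symmetrization of triangles \cite{PS}.

Theorem \ref{thm:main} has no analogue for $d=3$. Letting $\alpha\to\infty$, a lattice with this property would be both the best lattice packing and the best lattice covering, and these differ \cite{CS}. We do not know whether the theorem extends to all periodic planar configurations. The threshold $10$ is not optimized, and our estimates do not reach the value $10/\pi$ used in the numerics of \cite{Bet}. The constants $\alpha_d$ are not explicit.

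\medskip
\textbf{Plan of the paper.} Section \ref{sec:rows} establishes the two-row formula. Theorems \ref{thm:main} and \ref{thm:crit} and Corollary \ref{cor:heat} are proved in Section \ref{sec:shear}, Theorem \ref{thm:scales} in Section \ref{sec:scales}, and Theorem \ref{thm:fisher} in Section \ref{sec:narrow}.

\section{A two-row formula for the translated theta function}\label{sec:rows}

Given $\alpha>0$ and $\tau=x+iy$, put $\beta=\pi\alpha/y$, $t=1/(2\beta)$, $b=\beta y^2$ and
$$
G(v)=e^{-\beta v^2},\qquad \vartheta(u)=\sum_{m\in\Z}G(u-m),\qquad \Theta(u,v)=\sum_{n\in\Z}G(v-ny)\vartheta(u-nx).
$$
Then $\theta_{L_\tau+z}(\alpha)=\Theta(\sqrt y\,z)$, the rectangle $[0,1)\times[0,y)$ is a period cell of $\Theta$, and
\begin{equation}\label{eq:sym}
\Theta(x-u,y-v)=\Theta(u,v).
\end{equation}

Let $\cS$ be the set of even, $1$-periodic $C^1$ functions whose derivative is negative on $(0,1/2)$. Define $\overline\cS$ in the same way with a nonpositive derivative. Any $C\in\cS$ is a strictly increasing function of $\cos2\pi u$. Hence, for $0<s<1/2$,
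\begin{equation}\label{eq:sign}
C(m+s-a)-C(m-s-a)\quad\text{has the sign of}\quad\sin2\pi(a-m).
\end{equation}
Let $\gamma_s(v)=(2\pi s)^{-1/2}e^{-v^2/2s}$ and $h_s(u)=\sum_m\gamma_s(u-m)$, so that $\vartheta=\sqrt{2\pi t}\,h_t$. Jacobi's triple product reads
\begin{equation}\label{eq:jacobi}
h_s(u)=\sum_{k\in\Z}e^{-2\pi^2k^2s}e^{2\pi iku}=c_s\prod_{m\geq1}\left(1+\frac{\cos2\pi u}{\cosh(2\pi^2(2m-1)s)}\right),\qquad c_s>0 .
\end{equation}
As a function of $\cos2\pi u\in[-1,1]$, the product has positive first and second derivatives. Therefore, as observed in \cite{Mont},
\begin{equation}\label{eq:mont}
h_s\in\cS,\qquad\text{and}\qquad \frac{-h_s'(u)}{\sin2\pi u}\ \text{ has negative derivative on }(0,1/2).
\end{equation}

In the rest of this section we assume
\begin{equation}\label{eq:acute}
0<x<1,\qquad y^2\geq x(1-x),
\end{equation}
so that the triangle with vertices $0,1,\tau$ has no obtuse angle.

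\begin{lem}[\textbf{Unimodality along a row}]\label{lem:row}
For $0<r<t$, the function $R_r(u):=\sum_n\gamma_r(ny)h_t(u-nx)$ belongs to $\cS$.
\end{lem}
\begin{proof}
By Poisson summation, the $k$-th Fourier coefficient of $R_r$ is
$$
\frac1y\,e^{-2\pi^2k^2t}\sum_{j\in\Z}e^{-2\pi^2r(j-kx)^2/y^2}.
$$
We use the identity $(j-kx)^2=(1-x)j^2+x(k-j)^2-x(1-x)k^2$, which amounts to Selling's decomposition of a binary quadratic form. It gives
$$
R_r=\frac1y\,h_{t_0}*(h_{t_1}h_{t_2}),\qquad t_0=t-\frac{rx(1-x)}{y^2},\quad t_1=\frac{r(1-x)}{y^2},\quad t_2=\frac{rx}{y^2}.
$$
All three times are positive by \eqref{eq:acute}, and $C=h_{t_1}h_{t_2}$ is in $\cS$. By \eqref{eq:sign}, for $0<u<1/2$,
\[
(h_{t_0}*C)'(u)=\int_0^{1/2}C'(w)\big[h_{t_0}(u-w)-h_{t_0}(u+w)\big]dw<0.\qedhere
\]
\end{proof}

\begin{prop}[\textbf{Two-row formula}]\label{prop:rows}
Let $\ell>0$ and $\omega_\ell(v)=\sin(\pi v/\ell)$. There is a smooth positive function $P_\ell$ on $\R\times(0,\ell)$ with the following properties. For each $v$, the functions $P_\ell(\cdot,v)$ and $B_\ell(\cdot,v):=-\omega_\ell\,\partial_v(P_\ell/\omega_\ell)$ belong to $\cS$. If $i<j$ are integers, $\ell=(j-i)y$ and $iy<v<jy$, then
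\begin{align}
\Theta(u,v)&=P_\ell(u-ix,v-iy)+P_\ell(u-jx,jy-v),\label{eq:tworow}\\
\frac\pi\ell\cot\Big(\frac{\pi(v-iy)}\ell\Big)\Theta-\partial_v\Theta&=B_\ell(u-ix,v-iy)-B_\ell(u-jx,jy-v).\label{eq:tworowB}
\end{align}
For $\ell=y$ we drop the index, and we have
\begin{equation}\label{eq:Pseries}
P(u,v)=\sum_{k\geq0}a_k(v)\vartheta_k(u),
\end{equation}
where $a_k(v)=G(v+ky)-G(2y-v+ky)$ and $\vartheta_k(u)=\sum_{j=0}^k\vartheta(u-(k-2j)x)$.
\end{prop}
\begin{proof}
For $0<v<\ell$ put
$$
\kappa_s(v)=-\partial_v\sum_{j\in\Z}\gamma_s(v+2j\ell)=-\frac1{4\ell^2}h'_{s/4\ell^2}\Big(\frac v{2\ell}\Big).
$$
This is the density of the time at which a Brownian motion started at $v$ leaves $(0,\ell)$ through $0$. By \eqref{eq:mont}, $\kappa_s>0$ and $\partial_v(\kappa_s/\omega_\ell)<0$. For $a\notin(0,\ell)$ we have the first exit identity
\begin{equation}\label{eq:exit}
\gamma_t(v-a)=\int_0^t\big[\kappa_{t-r}(v)\gamma_r(a)+\kappa_{t-r}(\ell-v)\gamma_r(a-\ell)\big]dr .
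\end{equation}
To check it, note that the Laplace transforms in time of $\gamma_s(v)$ and $\kappa_s(v)$, at $\sigma^2/2$, are $e^{-\sigma|v|}/\sigma$ and $\sinh\sigma(\ell-v)/\sinh\sigma\ell$. The transform of \eqref{eq:exit} expresses $e^{-\sigma|v-a|}$, which solves $\phi''=\sigma^2\phi$ on $(0,\ell)$, through its two boundary values.

Now define
$$
P_\ell(u,v)=2\pi t\int_0^t\kappa_{t-r}(v)R_r(u)\,dr .
$$
The function $R_r$ and its derivatives are $O(r^{-1/2})$. The function $\kappa_s$ and its derivatives are bounded for $s\leq t$, locally uniformly in $v$. So we may differentiate under the integral, and Lemma \ref{lem:row} shows that $P_\ell(\cdot,v)$ and $B_\ell(\cdot,v)$ are in $\cS$.

Apply \eqref{eq:exit} at the point $v-iy$ with $a=(n-i)y$, multiply by $2\pi t\,h_t(u-nx)$ and sum over $n$. This gives \eqref{eq:tworow}. Dividing by $\omega_\ell(v-iy)=\omega_\ell(jy-v)$ and differentiating gives \eqref{eq:tworowB}. Finally, for $\ell=y$, the transform of $\kappa_s(v)$ equals $\sum_{j\geq0}e^{-2j\sigma y}(e^{-\sigma v}-e^{-\sigma(2y-v)})$. Hence
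$$
\sqrt{2\pi t}\int_0^t\kappa_{t-r}(v)\gamma_r(ny)\,dr=\sum_{j\geq0}a_{|n|+2j}(v),
$$
which proves \eqref{eq:Pseries}.
\end{proof}

\begin{cor}[\textbf{Reflection inequalities}]\label{cor:mirror}
Let $0<x<1/2$, $0<v<y/2$ and $0<s<1/2$. The difference $\Theta(m+s,v)-\Theta(m-s,v)$ is positive for $m=0$, and also for $m=-x$ if $x\leq1/4$. It is negative for $m=x/2$ and for $m=x$.
\end{cor}
\begin{proof}
For $m\in\{0,-x,x\}$, apply \eqref{eq:sign} to the two terms of $\Theta=P(u,v)+P(u-x,y-v)$. For $m=x/2$, write
$$
\Theta=\big[P(u,v)-P(u,y-v)\big]+\big[P(u,y-v)+P(u-x,y-v)\big].
$$
The second bracket is symmetric about $x/2$. The first equals $\omega(v)\int_v^{y-v}B(u,w)\,\omega(w)^{-1}dw$, so it lies in $\cS$ and \eqref{eq:sign} applies.
\end{proof}

\section{Shearing the lattice - Proof of Theorems \ref{thm:main} and \ref{thm:crit}}\label{sec:shear}

\subsection{The derivative along a shear}

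For $c\in\R$ put
\begin{equation}\label{eq:Y}
Y_c=\sum_n(c-n)G(v-ny)\vartheta(u-nx)=\Big(c-\frac vy\Big)\Theta-\frac ty\,\partial_v\Theta,\qquad\text{so that}\qquad \partial_uY_c=\partial_x\Theta+c\,\partial_u\Theta .
\end{equation}
The term $c\,\partial_u\Theta$ comes from a translation along the line and does not affect convex means, so we are free to choose $c$. For a mixture of Gaussians, however, $c$ must not depend on $\alpha$.

For $c=1/2$, formulas \eqref{eq:tworow} and \eqref{eq:Pseries} give
\begin{equation}\label{eq:F}
Y_{1/2}=F(u,v)-F(u-x,y-v),\qquad F:=\Big(\frac12-\frac vy\Big)P-\frac ty\,\partial_vP=\sum_{k\geq0}e_k(v)\vartheta_k(u),
\end{equation}
where, for $0<v<y$,
\begin{equation}\label{eq:ek}
e_k(v)=\big(k+\tfrac12\big)G(v+ky)+\big(k+\tfrac32\big)G(2y-v+ky)\leq(2k+1)e^{-bk^2}e_0(v).
\end{equation}
Let $\cK$ be the set of functions
$$
C_0(u)+C_1(u+x)-C_2(u-x/2)-C_3(u-x),\qquad C_0\in\cS,\quad C_1,C_2,C_3\in\overline\cS,
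$$
where $C_1=0$ unless $x\leq1/4$. The centres and the signs match those of Corollary \ref{cor:mirror}.

\begin{prop}\label{prop:cone}
Let $0<x<1/2$, $y^2\geq x(1-x)$ and $0<v<y/2$. For every $\alpha>0$, we have $Y_c(\cdot,v)\in\cK$ in each of the following cases:
\begin{enumerate}
\item[(i)] $c=\dfrac vy+\dfrac{\pi t}{y^2}\cot\dfrac{\pi v}y$;
\item[(ii)] $x\leq1/4$ and $c=v/y$;
\item[(iii)] $x\geq1/4$, $y^2\geq7/16$ and $c=1/2$.
\end{enumerate}
\end{prop}
\begin{proof}
Case (i) is \eqref{eq:tworowB} with $(i,j)=(0,1)$. For (ii), use \eqref{eq:tworowB} with $(i,j)=(0,1)$, where the cotangent is positive, and with $(i,j)=(-1,1)$, where it is negative. A convex combination of the two identities eliminates $\Theta$ and shows that $-\partial_v\Theta\in\cK$.

For (iii), note that the $j$-th Fourier coefficient of $\vartheta_k$ is that of $\vartheta$, namely $\hat\vartheta_j=\sqrt{\pi/\beta}\,e^{-\pi^2j^2/\beta}$, multiplied by $U_k(jx)$. Here
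$$
U_k(\xi)=\frac{\sin2\pi(k+1)\xi}{\sin2\pi\xi},\qquad |U_k|\leq U_k(0)=k+1 .
$$
We will use the following bounds. The first comes from the Fourier series of $\vartheta$ and the second from its defining series:
\begin{align}
&\varepsilon:=\sum_{j\geq2}j^2\hat\vartheta_j/\hat\vartheta_1\leq4.01\,e^{-3\pi^2/\beta}<0.011&&\text{if }\beta\leq5,\label{eq:eps}\\
&|\vartheta''(0)|\leq2\beta,\qquad\vartheta''(1/2)\geq2\beta(\beta-2)e^{-\beta/4}&&\text{if }\beta\geq5.\label{eq:second}
\end{align}

\emph{Narrow Gaussians: $b\geq2$.} For $0<u<1/2$, the inequality $|\sin2\pi ju|\leq j\sin2\pi u$ and \eqref{eq:mont} give
\begin{equation}\label{eq:sinbound}
|\vartheta_k'(u)|\leq(k+1)\frac{|\vartheta''(0)|}{2\pi}\sin2\pi u,\qquad-\vartheta'(u)\geq\frac{\vartheta''(1/2)}{2\pi}\sin2\pi u .
\end{equation}
Put $\varrho=|\vartheta''(0)|/\vartheta''(1/2)$. By \eqref{eq:ek},
$$
\frac{\sum_{k\geq1}e_k|\vartheta_k'|}{e_0|\vartheta'|}\leq\varrho\sum_{k\geq1}(k+1)(2k+1)e^{-bk^2}\leq6.04\,\varrho\,e^{-b}.
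$$
If $\beta\leq5$, then $\varrho\leq(1+\varepsilon)/(1-\varepsilon)<1.03$, and the right side is below $0.85$. If $\beta\geq5$, then $\varrho\leq e^{\beta/4}/3$ and $b\geq7\beta/16$, and it is at most $2.02\,e^{-15/16}<0.8$. Thus $F(\cdot,w)\in\cS$ for all $0<w<y$, and \eqref{eq:F} shows that $Y_{1/2}\in\cK$.

\emph{Wide Gaussians: $b\leq2$.} Put $\lambda=\pi^2/b\geq4.93$ and $\eta=1/2-v/y\in(0,1/2)$. Here $\beta\leq32/7$, so \eqref{eq:eps} gives $\varepsilon\leq4.01\,e^{-21\lambda/16}$. By the definition of $B$,
$$
F(\cdot,y-v)=\frac ty\,B(\cdot,y-v)+\Big(\frac\lambda{2\pi}\tan\pi\eta-\eta\Big)P(\cdot,y-v)\in\cS .
$$
Let $M(w)=\inf_{0<u<1/2}\big(-\partial_uF(u,w)/(2\pi\sin2\pi u)\big)$ and $M=M(y-v)\geq0$. Then
$$
Y_{1/2}=\big[F(u,v)+M\cos2\pi u\big]-2M\cos(\pi x)\cos2\pi\big(u-\tfrac x2\big)-\big[F(u-x,y-v)-M\cos2\pi(u-x)\big].
$$
This lies in $\cK$ as soon as $M(v)+M(y-v)>0$. The Fourier series of $F$ gives
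$$
M(v)+M(y-v)\geq2\hat\vartheta_1\big(\Sigma(x)-\varepsilon\Sigma(0)\big),\qquad\Sigma(\xi):=\sum_{k\geq0}\big(e_k(v)+e_k(y-v)\big)U_k(\xi).
$$
It remains to prove that $\Sigma(x)>\varepsilon\Sigma(0)$.

Since $y^2>1/4$, identity \eqref{eq:F} holds with any $\xi\in(0,1)$ in place of $x$. Take its first Fourier coefficient, multiply by $e^{i\pi\xi}$ and take imaginary parts. With Poisson summation this gives
$$
\Sigma(\xi)\sin\pi\xi=\sum_{\nu\in\Z+1/2}\nu\sin(2\pi\nu\xi)\,e^{-b(\nu-\eta)^2}=\sqrt{\frac\pi b}\,\sum_{j\in\Z}(-1)^j\chi(\xi-j),
$$
where
$$
\chi(s)=\Big(\eta\sin2\pi\eta s+\frac\lambda\pi\,s\cos2\pi\eta s\Big)e^{-\lambda s^2}.
$$
We have $|\chi'(j)|\leq(\frac\pi2+\frac\lambda\pi+2\lambda|j|+\frac2\pi\lambda^2j^2)e^{-\lambda j^2}$. Letting $\xi\to0$, we get
$$
\sqrt{b/\pi}\;\Sigma(0)\leq0.64+\lambda/\pi^2\leq\lambda/4 .
$$
For $\xi=x$, the terms with $j\neq0,1$ have $|x-j|\geq5/4$, and their absolute values sum to at most $\lambda e^{-25\lambda/16}$. We claim that the other two satisfy
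$$
\chi(x)+\chi(1-x)\geq\tfrac16e^{-\lambda/4}.
$$
Both sine terms are nonnegative. If $\eta\leq1/3$, both cosine terms are nonnegative as well, and that of $\chi(x)$ is at least $\frac\lambda{8\pi}e^{-\lambda/4}$. If $\eta\geq1/3$, the sine term of $\chi(x)$ is at least $\frac16e^{-\lambda/4}$, and the cosine terms have a nonnegative sum. Indeed, $\cos2\pi\eta x\geq\max\{0,-\cos2\pi\eta(1-x)\}$, and $xe^{-\lambda x^2}\geq(1-x)e^{-\lambda(1-x)^2}$ because $\log\frac{1-x}x\leq4(1-2x)$. This proves the claim. Altogether,
$$
\sqrt{b/\pi}\,\big(\Sigma(x)-\varepsilon\Sigma(0)\big)\geq e^{-\lambda/4}\Big(\frac16-2.01\,\lambda e^{-17\lambda/16}\Big)>0,
$$
since $2.01\,\lambda e^{-17\lambda/16}<0.06$ for $\lambda\geq4.93$.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:crit}]
Let $\cE(\tau)=\cE_{f,\Phi}(L_\tau)$, and let $\Phi'$ be the right derivative of $\Phi$.

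\emph{Regularity.} Convexity of $f$ gives $r|f'(r)|\leq2f(r/2)$. So, with $z$ written in the basis of $L_\tau$, the function $E_f[L_\tau+z]$ is $C^1$ in $\tau$, with a gradient that is locally bounded uniformly in $z$. As a function of $z$ it is positive and continuous. It is real analytic off the lattice, since $|f(r)|\leq f(\operatorname{Re}r)$ for $\operatorname{Re}r>0$. It is nonconstant, since its Fourier coefficients are positive. Hence its level sets are null. As $\Phi'$ is continuous off a countable set, dominated convergence shows that $\cE$ is $C^1$ and may be differentiated under the integral.

\emph{The $x$-derivative.} Let $0<x<1/2$ and $y^2\geq x(1-x)$, and put $W=\int\Theta\,d\mu_f(\alpha)$. By \eqref{eq:sym},
$$
\cE=\frac2y\int_0^{y/2}\!\!\int_0^1\Phi(W)\,du\,dv .
$$
Fix $v\in(0,y/2)$ and let $g=\Phi'(W(\cdot,v))$. Periodicity gives $\int_0^1g\,\partial_uW\,du=0$. So by \eqref{eq:Y}, for any $c$ independent of $\alpha$,
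\begin{equation}\label{eq:line}
\int_0^1g\,\partial_xW\,du=\int\Big(\int_0^1g\,\partial_uY_c\,du\Big)d\mu_f(\alpha).
\end{equation}
The inequalities of Corollary \ref{cor:mirror} hold for every $\alpha$, hence for $W$. They pass to $g$ as weak inequalities, and as strict ones if $\Phi$ is strictly convex. For $C\in\overline\cS$,
$$
\int_0^1g(u)C'(u-m)\,du=\int_0^{1/2}\big[g(m+s)-g(m-s)\big]C'(s)\,ds .
$$
Therefore $\int_0^1gY'\,du\leq0$ for every $Y\in\cK$, strictly if $\Phi$ is strictly convex. Combining this with \eqref{eq:line} and Proposition \ref{prop:cone}, we obtain $\partial_x\cE\leq0$, strictly if $\Phi$ is strictly convex, in two situations:
\begin{itemize}
\item[(a)] $f$ is a Gaussian, $0<x<1/2$ and $y^2\geq x(1-x)$. Here we use case (i).
\item[(b)] $f$ is admissible, $0<x<1/2$ and $|\tau-1|\geq1$. Here $y^2\geq x(2-x)$, which is at least $7/16$ when $x\geq1/4$, so case (ii) or case (iii) applies.
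\end{itemize}
Both cover the points of $\mathcal D_2$ with $0<x<1/2$. By symmetry, $\partial_x\cE=0$ for $x\in\{0,1/2\}$.

\emph{The $y$-derivative.} Let $\tau\in\mathcal D_2$ with $|\tau|>1$, and put $\tau'=x'+iy'=1/(1-\tau)$. The lattices $L_\tau$ and $L_{\tau'}$ are isometric, and $d\tau/d\tau'=(1-\tau)^2$. The chain rule gives
\begin{equation}\label{eq:chain}
2y(1-x)\,\partial_y\cE(\tau)=-(\partial_x\cE)(\tau')-\big(y^2-(1-x)^2\big)\partial_x\cE(\tau).
\end{equation}
We have $y\geq1-x$ on $\mathcal D_2$. The inequality $|\tau|>1$ gives $0<x'<1/2$, and $x\geq0$ gives $y'^2\geq x'(1-x')$. For a Gaussian and a strictly convex $\Phi$, (a) therefore yields $\partial_y\cE(\tau)>0$. The only possible critical points are then $i$ and $e^{i\pi/3}$. They are critical, being fixed by nontrivial rotations in the modular group. This proves Theorem \ref{thm:crit}.

For general $f$, take $x=1/2$ and $y>\sqrt3/2$. Then $|\tau'-1|=1$, so (b) and \eqref{eq:chain} give $\partial_y\cE(\tau)\geq0$, strictly if $\Phi$ is strictly convex. From any point of $\mathcal D_2$, move right to $x=1/2$ and then down to $e^{i\pi/3}$. Along this path $\cE$ does not increase, and it strictly decreases if $\Phi$ is strictly convex. This proves Theorem \ref{thm:main}.
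\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:heat}]
For the first point take $f(r)=\alpha e^{-\pi\alpha r}$ with $\Phi(s)=s\log s$ or $\Phi(s)=|s-1|^p$, and let $p\to\infty$ for the uniform norm.

For the second, $\mathcal G_L(z)=\frac1{4\pi}\int_0^\infty(\alpha\theta_{L+z}(\alpha)-1)\alpha^{-2}d\alpha$. The integral over $[\delta,R]$ is an admissible lattice sum minus a constant independent of $L$. As $\delta\to0$ it converges uniformly to $\mathcal G_L^R$, the convolution of $\mathcal G_L$ with a heat kernel. Theorem \ref{thm:main} and Jensen's inequality give
$$
\int\Phi(\mathcal G^R_{\A})\leq\int\Phi(\mathcal G_L^R)\leq\int\Phi(\mathcal G_L).
$$
Subtract an affine function to make $\Phi\geq0$, let $R\to\infty$ and apply Fatou's lemma.
\end{proof}

\section{Entropy and Fisher Information - Proof of Theorem \ref{thm:scales}}\label{sec:scales}

From now on, write $\Gamma(z)=e^{-\pi\alpha|z|^2}$ and $\theta=\theta_{L+z}(\alpha)$. For $d=2$, let
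$$
\cH^\alpha(L)=\int_{\T_L}\alpha\theta\log(\alpha\theta)\,dz .
$$
The probability density $\rho=\alpha\theta$ satisfies $\alpha\partial_\alpha\rho=-\Delta\rho/(4\pi\alpha)$. An integration by parts gives de Bruijn's identity \cite{CT} in the form
\begin{equation}\label{eq:debruijn}
\cF^\alpha(L)=4\pi\alpha\,\partial_\alpha\cH^\alpha(L).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scales}]
As $\alpha\to0$ we have $\rho\to1$ uniformly, so $\cH^\alpha(L)\to0$. Unfolding the integral and using $\log(1+\sum s_j)\leq\sum\sqrt{s_j}$, we also find
$$
0\leq\cH^\alpha(L)-\log\alpha+1=\alpha\int_{\R^2}\Gamma\log\frac\theta\Gamma\,dz\leq\sum_{w\in L\setminus\{0\}}e^{-\pi\alpha|w|^2/4},
$$
which tends to $0$ as $\alpha\to\infty$. By \eqref{eq:debruijn}, the integral over $(\alpha_0,\infty)$ in the statement equals $4\pi(\cH^{\alpha_0}(L)-\cH^{\alpha_0}(\A))$. This is positive by Theorem \ref{thm:main}, and it tends to $0$ with $\alpha_0$.

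For the second point, let $S$ be symmetric and traceless. The derivative of $\theta_{e^{sS}(L+z)}(\alpha)$ at $s=0$ is $-\Tr(S\nabla^2\theta)/(2\pi\alpha)$. Integrating by parts,
$$
\frac d{ds}\Big|_{s=0}\cH^\alpha(e^{sS}L)=\frac1{2\pi}\Tr\big(SJ^\alpha(L)\big).
$$
So $J^\alpha(L)$ is scalar exactly when $L$ is a critical point of $\cH^\alpha$, and Theorem \ref{thm:crit} applies.
\end{proof}

\section{Narrow tuning curves - Proof of Theorem \ref{thm:fisher}}\label{sec:narrow}

\subsection{Lattices with a short vector}

Let $m(z)=\theta^{-1}\sum_{p\in L}p\,\Gamma(z-p)$. Then $m(z+p)=m(z)+p$ for $p\in L$, and $\nabla\theta=-2\pi\alpha\theta\,(z-m)$, as in the alternative formula of \cite{Bet}. Splitting $\sum_p|z-p|^2\Gamma(z-p)$ into mean and variance, and integrating over a cell, gives the classical relation between Fisher Information and mean square error:
$$
\cF^\alpha(L)=2\pi d\,\alpha^{1-d/2}-4\pi^2\alpha^2\,\cV(L),
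$$
where
\begin{equation}\label{eq:V}
\cV(L)=\int_{\R^d}\Gamma|m|^2dz=\frac12\sum_{w\in L\setminus\{0\}}|w|^2\int_{\R^d}\frac{\Gamma(z)\Gamma(z-w)}{\theta}\,dz .
\end{equation}
So we must minimize $\cV$. The next bounds hold for all lattices. For $d=2$, the corresponding asymptotics appear in \cite[Thm.~C]{CJ}. Put
$$
n_w=\pi\alpha|w|^2,\qquad c_\alpha=\frac{\alpha^{-1-d/2}}{2\sqrt\pi},\qquad\psi(n)=\sqrt n\,e^{-n/4},\qquad\psi_-(n)=\psi(n)\Big(1-\frac{\pi^2}{4n}\Big).
$$

\begin{lem}\label{lem:short}
We have $\cV(L)\leq\frac12c_\alpha\sum_{w\neq0}\psi(n_w)$. If $n_*\geq16$ and $n_w\leq n_*$ for some $w\in L\setminus\{0\}$, then $\cV(L)\geq c_\alpha\min\{\psi_-(4),\psi_-(n_*)\}$.
\end{lem}
\begin{proof}
With $z=w/2+\xi$ and $s=\pi\alpha\,w\cdot\xi$, we have
$$
I_w(z):=|w|^2\frac{\Gamma(z)\Gamma(z-w)}{\Gamma(z)+\Gamma(z-w)}=|w|^2\frac{e^{-n_w/4}\,\Gamma(\xi)}{2\cosh s},\qquad\int_{\R^d}I_w=\frac{c_\alpha\psi(n_w)}\pi\int_\R\frac{e^{-s^2/n_w}}{\cosh s}\,ds .
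$$
The upper bound follows from \eqref{eq:V}, $\theta\geq\Gamma(z)+\Gamma(z-w)$ and $\int_\R\sech=\pi$.

For the lower bound, we replace $w$ by a multiple if necessary, so that $4\leq n_w\leq n_*$. The slab $\Omega=\{|s|<n_w/2\}$ is disjoint from $\Omega-w$. Hence
$$
\cV(L)\geq\int_\Omega\big(\Gamma(z)|m(z)|^2+\Gamma(z-w)|m(z)-w|^2\big)dz\geq\int_\Omega I_w .
$$
For $n\geq4$ we have $\mathbf 1_{\{|s|<n/2\}}e^{-s^2/n}\geq1-s^2/n$, and $\int_\R s^2\sech s\,ds=\pi^3/4$. So $\cV(L)\geq c_\alpha\psi_-(n_w)$. Finally, $\psi_-$ is log-concave on $[4,\infty)$, so its minimum on $[4,n_*]$ is at an endpoint.
\end{proof}

\subsection{Dimension 2}

\begin{prop}[\textbf{Shearing increases the Fisher Information}]\label{prop:fishershear}
If $0<x<1/2$, $0.79\leq y\leq1.02$, $\beta\geq31$ and $\beta|\tau|^2\geq31$, then $\partial_x\cF^\alpha(L_\tau)>0$.
\end{prop}
\begin{proof}
For a nonvanishing function $\phi$, write $\cT\phi=-\beta\partial_\beta\log|\phi|$, with $\tau$ and the space variables fixed.

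\emph{Step 1: one row.} We claim that, for $0<u<1/2$,
\begin{equation}\label{eq:step1}
\beta u^2\leq\cT\vartheta\leq\beta,\qquad0\leq\cT\vartheta-\cT\vartheta'\leq2.8 .
\end{equation}
The first pair of bounds holds because $\cT\vartheta$ is the mean of $\beta(u-m)^2$ for the weights $G(u-m)$. For the second, put $\delta=\pi^2/\beta\leq0.32$ and $s_m=(2m-1)\delta$. By \eqref{eq:jacobi},
$$
-\frac{\vartheta'}\vartheta=\sum_{m\geq1}\frac{2\pi\sin2\pi u}{\cosh s_m+\cos2\pi u}.
$$
Thus $\cT\vartheta-\cT\vartheta'$ is the mean, for the weights $(\cosh s_m+\cos2\pi u)^{-1}$, of
$$
\frac{s_m\sinh s_m}{\cosh s_m+\cos2\pi u}\leq s_m\coth\frac{s_m}2\leq2+\frac{s_m^2}6 .
$$
These weights are $\sech^2(s_m/2)$ times a decreasing sequence, so the mean of $s_m^2$ can only increase if we use the weights $\sech^2(s_m/2)$ instead. The function $s^2\sech^2(s/2)$ is unimodal on $(0,\infty)$, is bounded by $2$, and has integral $2\pi^2/3$ there. Comparing sums with integrals, the mean of $s_m^2$ is at most $(2\pi^2/3+4\delta)/(2-\delta)<4.8$. This proves \eqref{eq:step1}.

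\emph{Step 2: the distant rows.} We claim that, for $0<u<1/2$ and $0<v<y$, each of the ratios
\begin{equation}\label{eq:step2}
\frac{P}{a_0\vartheta},\quad\frac{\partial_uP}{a_0\vartheta'},\quad\frac{\partial_uF}{e_0\vartheta'}\qquad\text{equals }1+\epsilon,\quad\text{with}\quad|\epsilon|+|\beta\partial_\beta\epsilon|\leq0.02 .
\end{equation}
In particular $|\cT(1+\epsilon)|\leq0.02$.

Since $2e^{-\beta/4}\leq\vartheta\leq2$ and $|\beta\partial_\beta\vartheta|\leq1$, both $|\vartheta_k|$ and $|\beta\partial_\beta\vartheta_k|$ are at most $(k+1)e^{\beta/4}\vartheta$. Next, $|G''|$ and $|\beta\partial_\beta G''|$ are at most $2\beta$, and the terms of $\vartheta''$ and $\beta\partial_\beta\vartheta''$ beyond the two nearest integers contribute less than $\beta$. So $\vartheta_k'$ and $\beta\partial_\beta\vartheta_k'$, which vanish at $0$ and $1/2$, are bounded by $5(k+1)\beta\min\{u,\frac12-u\}$. By \eqref{eq:second} and \eqref{eq:sinbound}, this is at most $(k+1)e^{\beta/4}|\vartheta'(u)|$.

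With $\zeta=e^{-4\beta y(y-v)}$ we have $a_k/a_0=e^{-bk^2-2\beta kyv}(1+\zeta+\dots+\zeta^k)$. Together with \eqref{eq:ek}, this shows that $r_k=a_k/a_0$ and $r_k=e_k/e_0$ both satisfy $0<r_k\leq(2k+1)e^{-bk^2}$ and $|\cT r_k|\leq b(k+2)^2$. Using \eqref{eq:step1} and $0.624\beta\leq b\leq1.041\beta$, we obtain
$$
|\epsilon|+|\beta\partial_\beta\epsilon|\leq\sum_{k\geq1}(k+1)(2k+1)e^{\beta/4-bk^2}\big(2+\beta+b(k+2)^2\big)\leq6.1\,(2+10.4\beta)\,e^{-0.374\beta}<0.02 .
$$

\emph{Step 3: a positive integral.} By \eqref{eq:Y}, \eqref{eq:F} and \eqref{eq:sym},
$$
\partial_x\cH^\alpha=\frac\beta\pi\int_0^y\!\!\int_0^1\log\Theta\;\partial_uY_{1/2}\,du\,dv=\frac{2\beta}\pi\int_0^y\!\!\int_0^{1/2}\log\frac{\Theta(u,v)}{\Theta(-u,v)}\;\partial_uF(u,v)\,du\,dv .
$$
Write $P=P(u,v)$ and $\tilde P=P(w,y-v)$. By \eqref{eq:tworow}, $\Theta(u,v)$ and $\Theta(-u,v)$ are the values of $P+\tilde P$ at $w_-=|u-x|$ and at $w_+=\min\{u+x,1-u-x\}$, respectively. Therefore
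$$
\partial_x\cH^\alpha=-\frac2\pi\int_0^y\!\!\int_0^{1/2}\!\!\int_{w_-}^{w_+}K\,dw\,du\,dv,\qquad K:=\beta\,\frac{\partial_uF\;\partial_w\tilde P}{P+\tilde P}>0 .
$$
The domain does not depend on $\beta$. By \eqref{eq:debruijn}, $\partial_x\cF^\alpha=8\iiint K\,\cT K$, so it suffices to show that $\cT K>0$.

\emph{Step 4: the sign of $\cT K$.} Put
$$
p=\frac P{P+\tilde P},\qquad\tilde p=1-p,\qquad X=\beta(u^2+v^2),\qquad\tilde X=\beta\big(w^2+(y-v)^2\big),\qquad q(s)=\frac s{e^s-1}.
$$
We have $\cT e_0(v)\geq\beta v^2$ and $\cT a_0(v)=\beta v^2-q(4\beta y(y-v))$. By \eqref{eq:step1} and \eqref{eq:step2},
$$
\cT K=-1+\big(\cT\partial_uF-p\,\cT P\big)+\big(\cT\partial_w\tilde P-\tilde p\,\cT\tilde P\big)\geq\tilde pX+p\tilde X-q(4\beta yv)-6.66 .
$$
Suppose that $X\geq\tilde X$. Then $2yv\geq y^2-1/4$, so $4\beta yv\geq23$. Since $G\leq\vartheta\leq2.01G$ on $[0,1/2]$, \eqref{eq:step2} gives $p\leq P/\tilde P\leq2.1\,e^{\tilde X-X}$. Hence $p(X-\tilde X)\leq2.1/e<0.8$. The case $\tilde X\geq X$ is symmetric, so in both cases
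$$
\tilde pX+p\tilde X\geq\max\{X,\tilde X\}-0.8 .
$$
As $u+w\geq x$, the triangle inequality gives $\max\{X,\tilde X\}\geq\beta|\tau|^2/4\geq7.75$. If $v\geq y/10$, then $q(4\beta yv)\leq q(7.7)<0.01$. If $v<y/10$, then $\tilde X\geq15$ and $q\leq1$. In either case $\cT K\geq7.74-0.8-6.66>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fisher}, first point]
The minimal vectors of $\A$ have $n_w=N:=2\pi\alpha/\sqrt3\geq36.27$. Lemma \ref{lem:short} gives $\cV(\A)\leq3.01\,c_\alpha\psi(N)$. On the other hand, $\psi_-(4)>0.28>3.1\,\psi(N)$, and
$$
\frac{\psi_-(N-5.2)}{\psi(N)}=e^{1.3}\sqrt{1-\frac{5.2}N}\,\Big(1-\frac{\pi^2}{4(N-5.2)}\Big)>3.1 .
$$
Let $\tau\in\mathcal D_2$ satisfy $\cF^\alpha(L_\tau)\geq\cF^\alpha(\A)$. By Lemma \ref{lem:short}, $\pi\alpha/y>N-5.2>31$, and hence $y<1.02$. Proposition \ref{prop:fishershear} shows that $\cF^\alpha$ strictly increases as we move right to $x=1/2$.

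Now move down the line $x=1/2$. As long as $y>\sqrt3/2$, the point $\tau'=1/(1-\tau)$ satisfies
$$
0<x'<\tfrac12,\qquad y'=\frac y{y^2+1/4}\in\big[0.79,\tfrac{\sqrt3}2\big],\qquad\frac{\pi\alpha}{y'}\geq N,\qquad\frac{\pi\alpha}{y'}|\tau'|^2=\frac{\pi\alpha}y>31 .
$$
So Proposition \ref{prop:fishershear} applies at $\tau'$. Formula \eqref{eq:chain}, written for $\cF^\alpha$, gives $\partial_y\cF^\alpha<0$. Thus $\cF^\alpha$ strictly increases along the whole path to $\A$, which forces $L_\tau=\A$.
\end{proof}

\subsection{Higher dimensions}

\begin{proof}[Proof of Theorem \ref{thm:fisher}, second point]
We use the following known facts \cite{CS,Martinet,CK}. In these dimensions the densest lattice $\Lambda\in\cL_d(1)$ is unique up to isometry, and its automorphism group acts irreducibly on $\R^d$. It is also perfect: the only symmetric matrix $S$ with $S[w]:=w\cdot Sw=0$ for all $w$ in the set $\mathfrak m$ of minimal vectors is $S=0$.

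Below, $S$ and $T$ are symmetric and traceless. Irreducibility gives $\sum_{w\in\mathfrak m}S[w]=0$. With perfection and compactness, this gives $c>0$ such that
\begin{equation}\label{eq:perfect}
\min_{w\in\mathfrak m}S[w]\leq-c|S| .
\end{equation}

\emph{Localization.} Let $N=n_w$ for $w\in\mathfrak m$. Lemma \ref{lem:short} gives $\cV(\Lambda)=O(c_\alpha\psi(N))$. It therefore also gives a constant $D$ such that, for large $\alpha$, any $L$ with $\cV(L)\leq\cV(\Lambda)$ has $n_w>N-D$ for all $w\in L\setminus\{0\}$. By Mahler's compactness theorem and the uniqueness of $\Lambda$, such an $L$ is isometric to $e^{S/2}\Lambda$, where $S\to0$ uniformly as $\alpha\to\infty$. Since $|e^{S/2}w|^2=|w|^2+S[w]+O(|S|^2)$, \eqref{eq:perfect} yields $|S|\leq R/\alpha$ for a constant $R$. It remains to show that, for large $\alpha$, the function
$$
V_\alpha(T)=\frac{\cV(e^{T/2\alpha}\Lambda)}{c_\alpha\psi(N)}
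$$
has its only minimum on the ball $|T|\leq R$ at $T=0$.

\emph{Pointwise limit.} Consider the sum in \eqref{eq:V}. By the proof of Lemma \ref{lem:short}, the nonminimal vectors contribute $o(1)$ to $V_\alpha$. Let $w\in\mathfrak m$ and $w'=e^{T/2\alpha}w$. The probability measure proportional to $I_{w'}$ concentrates at $w/2$. The only points of $\Lambda$ nearest to $w/2$ are $0$ and $w$, so the ratio $(\Gamma(z)+\Gamma(z-w'))/\theta\leq1$ tends to $1$ uniformly near $w/2$. Also $n_{w'}=N+\pi T[w]+o(1)$. Hence
$$
V_\alpha(T)\longrightarrow V_\infty(T)=\frac12\sum_{w\in\mathfrak m}e^{-\pi T[w]/4}.
$$

\emph{Bounds on the derivatives.} Change variables in \eqref{eq:V} so that the lattice is $\Lambda$ and the squared norm is $Q[z]$, with $Q=e^{T/\alpha}$. The $T$-derivatives of $\alpha Q[z]$ of orders one to three are $O(|z|^2)$. Moreover, the moments
$$
\theta^{-1}\sum_{p\in\Lambda}(1+|z-p|^6)\,e^{-\pi\alpha Q[z-p]}
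$$
are bounded uniformly in $z$, $|T|\leq R$ and $\alpha\geq1$. To see this, bound $\theta$ below by the term of a $Q$-nearest lattice point $p_0$, and use $e^{-\pi\alpha(Q[z-p]-Q[z-p_0])}\leq e^{-\pi(Q[z-p]-Q[z-p_0])}$.

It follows that the derivatives of order at most three of the $w$-th integrand in \eqref{eq:V} are bounded by $C(1+|z|+|w|)^6$ times that integrand. The measures proportional to $I_w$ have uniformly bounded moments about $w/2$. So the derivatives of $V_\alpha$ of order at most three are bounded by
$$
\frac{C}{\psi(N)}\sum_{w\in\Lambda\setminus\{0\}}(1+|w|)^6\,\psi(\pi\alpha Q[w])=O(1).
$$
By the Arzel\`a--Ascoli theorem, $V_\alpha\to V_\infty$ in $C^2$ on the ball.

The Hessian of $V_\infty$ is positive definite, by perfection. Hence $V_\alpha$ is strictly convex on the ball for large $\alpha$. Its gradient at $0$ is a traceless symmetric matrix commuting with the automorphisms of $\Lambda$, so it vanishes by irreducibility. Thus $T=0$ is the unique minimizer.
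\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Baer} A. Baernstein II. A minimum problem for heat kernels of flat tori. \emph{Contemp. Math.}, 201:227--243, 1997.
\bibitem{Bet} L. B\'etermin. Theta functions and optimal lattices for a grid cells model. arXiv:2010.08264.
\bibitem{BFS} L. B\'etermin, M. Faulhuber and S. Steinerberger. A variational principle for Gaussian lattice sums. arXiv:2110.06008.
\bibitem{BM} A. Burchard and \'A. D. Mart\'inez. On monotonicity of heat kernels: a new example and counterexamples. arXiv:2502.08212.
\bibitem{CLZ} Z. Chen, C.-G. Long and S. Zhang. Classification of critical points of heat kernels on flat tori and Riemann theta functions. arXiv:2611.19067.
\bibitem{CJ} G. Cho and H. C. Jang. Statistical uniformization of surfaces by heat-kernel Fisher information. arXiv:2610.37520.
\bibitem{CK} H. Cohn and A. Kumar. Optimality and uniqueness of the Leech lattice among lattices. \emph{Ann. of Math.}, 170:1003--1050, 2009.
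\bibitem{CS} J. H. Conway and N. J. A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{Hafting} T. Hafting, M. Fyhn, S. Molden, M.-B. Moser and E. I. Moser. Microstructure of a spatial map in the entorhinal cortex. \emph{Nature}, 436:801--806, 2005.
\bibitem{HZ} S. Hou and L. Zhao. Optimal lattice sampling in the Fock space. arXiv:2612.20081.
\bibitem{Martinet} J. Martinet. \emph{Perfect Lattices in Euclidean Spaces}. Springer, 2003.
\bibitem{Mathis} A. Mathis, M. B. Stemmler and A. V. M. Herz. Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns. \emph{eLife}, 4:e05979, 2015.
\bibitem{Mont} H. L. Montgomery. Minimal theta functions. \emph{Glasgow Math. J.}, 30:75--85, 1988.
\bibitem{OAI} OpenAI. Universal optimality of the triangular lattice. Preprint, github.com/openai/math, 2026.
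\bibitem{OMC} B. Osting, J. Marzuola and E. Cherkaev. An isoperimetric inequality for an integral operator on flat tori. \emph{Illinois J. Math.}, 59:773--793, 2015.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Isoperimetric Inequalities in Mathematical Physics}. Princeton University Press, 1951.
\end{thebibliography}}

\end{document}
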